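\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Tr}{\mathsf{Tr}\,}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Av}[1]{\Big\langle #1\Big\rangle}
\allowdisplaybreaks

\title{Beyond $d/T$: Under Generic Noise, the Probability Flow ODE\\ Sampler Is Polynomially More Accurate Than DDPM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For general data in $\mathbb{R}^d$, the best known total variation bounds after $T$ steps are the same for the first-order probability flow ODE sampler and for DDPM, namely $\widetilde O(d/T)$. We show that the two samplers have different worst-case rates once the noise covariance is given a small random perturbation that does not depend on the data. For every target with polynomially bounded support, the expected discretization error of the ODE sampler is $O(d^{0.999}\log^2T/T)$ whenever $T\ge d^2$. No smoothness is assumed. In contrast, DDPM has error $\Omega(d\log T/T)$ on some targets, with or without the perturbation. The gain comes from cancellation between steps. When the posterior undergoes an abrupt transition, the local error of the ODE sampler is close to a total derivative along the flow. The exponent $0.999$ is not optimized, and we leave open whether the perturbation can be removed from the upper bound.
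\end{abstract}

\tableofcontents

\section{Introduction}

A diffusion model adds Gaussian noise to data and learns the scores of the resulting distributions. Two standard procedures turn these scores into samples, each using one score evaluation per step:
\begin{itemize}
\item[1)] the stochastic sampler DDPM \cite{ho}, which discretizes a reverse-time diffusion;
\item[2)] a deterministic sampler, such as DDIM, which discretizes the probability flow ODE \cite{ddim,sde}.
\end{itemize}
The deterministic sampler is widely observed to need fewer steps, and it is a basic question whether this advantage can be proved for general data.

Li, Wei, Chi and Chen \cite{lwcc} showed that the ODE sampler has total variation (TV) error $\widetilde O(d/T)$ once $T\gtrsim d^2\log^5T$. This was better than the rate $\widetilde O(\sqrt{d/T})$ then available for DDPM \cite{benton}. Soon afterwards, Li and Yan \cite{liyan} proved the rate $\widetilde O(d/T)$ for DDPM too. Two questions remained. Is $d/T$ the true rate of the ODE sampler? And does the worst case distinguish the two samplers at all?

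\paragraph{This paper.}
We answer both questions when the noise covariance is in general position.
\begin{itemize}
\item {\em A rate below $d/T$ for arbitrary targets.} After a random linear change of coordinates close to the identity, the ODE sampler has expected discretization error $\widetilde O(d^{0.999}/T)$. The update rule is the one studied in \cite{lwcc}, and the result covers the same targets and the same range of $T$.
\item {\em A separation from DDPM.} In the same setting, the worst-case error of DDPM is at least of order $d\log T/T$. The deterministic sampler is therefore better by a power of $d$.
\item {\em Cancellation between steps.} The one-step errors of the ODE sampler can add up to order $d/T$ in absolute value, so bounding them separately cannot give our result. We split the local error into two parts. The part due to small fluctuations of the posterior averages out. The part due to large fluctuations telescopes.
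\end{itemize}
Our results concern discretization error, so we take the scores to be exact. For exactly isotropic noise we reduce the upper bound to one probability estimate (see \eqref{eq:unconditional}), but we do not prove that estimate.

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the constants $c,C$ depend at most on the constant $c_0$ in Assumption~\ref{as:data}. The symbol $\widetilde O(\cdot)$ also hides logarithms. We set $x_+=\max\{x,0\}$ and $x_-=\max\{-x,0\}$.

\section{Preliminaries}

\subsection{The forward process}

Let $X_0\sim p_{\mathsf{data}}$, let $B$ be an invertible $d\times d$ matrix, and put $X=BX_0$. Define
\begin{equation}\label{eq:forward}
Y_t=e^tX+Z_t,\qquad t\in\mathbb{R},
\end{equation}
where $(Z_t)$ is an independent centered Gaussian process with $\E Z_sZ_t^\top=e^{-|t-s|}I$. Larger $t$ means less noise. The usual variance-preserving variable is $\sqrt{1-\overline\alpha}\,Y_t$, where $e^{2t}=\overline\alpha/(1-\overline\alpha)$. We write $q_t$ for the density of $Y_t$ and
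\[
m_t(y)=-\nabla\log q_t(y)=\E[Z_t\mid Y_t=y].
\]

The standard model has $B=I$. Since $e^{-t}B^{-1}Y_t=X_0+e^{-t}B^{-1}Z_t$, choosing $B$ is the same as corrupting the original data with noise of covariance proportional to $(B^\top B)^{-1}$. The TV distance is unaffected by this change of coordinates.

\subsection{The two samplers}

Both samplers use a grid $t_n=t_0+nh$, $0\le n\le T$, and start from $\widehat y_0\sim\mathcal N(0,I)$.

\paragraph{The probability flow ODE sampler.}
The ODE $\dot y_t=y_t-m_t(y_t)$ transports $q_{t_0}$ to $q_t$. With $a=e^h-1$ and a fixed $b\in[0,h^2]$, consider
\begin{equation}\label{eq:ode}
\widehat y_{n+1}=\widehat y_n+a\big(\widehat y_n-m_{t_n}(\widehat y_n)\big)+b\,m_{t_n}(\widehat y_n).
\end{equation}
The choice $b=0$ is DDIM, and $b=\cosh h-1$ is the update of \cite{lwcc}. We denote the law of $\widehat y_T$ by $p^{\mathsf{ode}}$.

\paragraph{DDPM.}
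With independent $W_n\sim\mathcal N(0,I)$, the DDPM update with the posterior variance of \cite{ho} is
\begin{equation}\label{eq:ddpm}
\widehat y_{n+1}=e^h\big(\widehat y_n-m_{t_n}(\widehat y_n)\big)+e^{-h}m_{t_n}(\widehat y_n)+\sqrt{1-e^{-2h}}\,W_n .
\end{equation}
We denote its output law by $p^{\mathsf{ddpm}}$.

\section{Convergence theory for the two samplers}

\subsection{Assumptions and step sizes}

\paragraph{Target distribution and grid.}
As in \cite{lwcc}, the support may be polynomially large, and the steps have size $O(\log T/T)$ on the scale $t$. We take the steps to be equal.

\begin{assumption}\label{as:data}
For some constant $c_0$, we have $|X_0|\le R$ almost surely with $1\le R\le T^{c_0}$. Moreover, $-c_0\log T\le t_0<t_T\le c_0\log T$ and $e^{t_0}R\le 1/T$.
\end{assumption}

\paragraph{Noise covariance.}
The matrix $B$ is drawn once, independently of the data, as
\begin{equation}\label{eq:B}
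B=I+\frac{\delta}{\sqrt d}\,\Xi,\qquad \Xi_{ij}\ \text{i.i.d.}\ \mathcal N(0,1).
\end{equation}
Thus $\|B-I\|\le3\delta$ with probability at least $1-e^{-d/2}$. The samplers use the scores that correspond to this $B$.

\subsection{Main results}

\begin{theorem}\label{thm:ode}
Suppose that Assumption~\ref{as:data} holds and that $\frac18d^{-1/10}\le\delta\le\frac18$. For every $T\ge\max\{d^2,3\}$, the sampler \eqref{eq:ode} satisfies
\[
\E_B\,\TV\big(p^{\mathsf{ode}},q_{t_T}\big)\le C\,\frac{d^{0.999}\log^2T}{T}.
\]
\end{theorem}

\begin{theorem}\label{thm:ddpm}
There are constants $c,C>0$ such that the following holds. Let $0\le\delta\le\frac18$, $d\ge C$ and $d^C\le T\le\exp(d^{1/100})$. Take any grid with $t_T=0$ that satisfies Assumption~\ref{as:data} for $R=10\sqrt d$. Then some $p_{\mathsf{data}}$ supported in the ball of radius $R$ has
\[
\E_B\,\TV\big(p^{\mathsf{ddpm}},q_{t_T}\big)\ge c\,\frac{d\log T}{T}.
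\]
\end{theorem}

Theorem~\ref{thm:ode} is proved in Section~\ref{sec:analysis}, and Theorem~\ref{thm:ddpm} in Appendix~\ref{app:ddpm}.

\paragraph{Iteration complexity and separation.}
For small $\varepsilon$, Theorem~\ref{thm:ode} gives expected error $\varepsilon$ in $\widetilde O(d^{0.999}/\varepsilon)$ steps. In the common range of the two theorems, the worst-case error of DDPM exceeds that of the ODE sampler by a factor of at least $c\,d^{0.001}/\log T$. Here the two samplers have the same scores, grid and cost per step.

\paragraph{The role of the perturbation.}
Theorem~\ref{thm:ode} can be read as a worst-case guarantee for a diffusion model whose noise covariance is chosen at random. It can also be read as a smoothed analysis \cite{st} of the standard model: for any target, the linear images on which the error is of order $d/T$ have vanishing probability under \eqref{eq:B}, when $T$ is polynomial in $d$. The size $\delta$ of the perturbation may tend to zero with $d$.

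\paragraph{Insufficiency of one-step bounds.}
One step of DDIM changes the log density ratio by $\frac12h^2\mathcal E_t$ to leading order, with $\mathcal E_t$ defined in \eqref{eq:A}. The proof of Theorem~\ref{thm:ddpm} shows that $\int\E|\mathcal E_t|\dd t\gtrsim d$ for random codes, even after the perturbation. An argument that sums the absolute values of these terms therefore stops at $d/T$.

\paragraph{Comparisons to previous works.}
\begin{itemize}
\item The rate $\widetilde O(d/T)$ was proved in \cite{lwcc} for the ODE sampler and in \cite{liyan} for DDPM. Liang, Huang and Chen \cite{lhc} replaced $d$ by an intrinsic dimension. These works also allow inexact scores. For full-dimensional data without smoothness, we know of no earlier bound below $d/T$ for either sampler.
\item Jiao, Zhou and Li \cite{jzl} obtained better rates for DDPM under a Lipschitz condition. They also proved a lower bound of order $d/T^2$ in KL divergence for Gaussian data, which corresponds to the scale $\sqrt d/T$ in TV. Theorem~\ref{thm:ddpm} reaches $d/T$.
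\item Other algorithms achieve smaller query complexity. Rejection sampling gives polylogarithmic dependence on the accuracy \cite{ccdr}. Combined with adaptive steps and high-order prediction, it gives $\widetilde O(\sqrt d)$ queries \cite{settling}, matching the lower bound of \cite{xp}. We do not improve those results. Our theorems compare the two standard first-order samplers.
\end{itemize}

\section{Other related works}

\paragraph{Local errors.}
We start from the density-ratio recursion of \cite{lwcc}. Its two second-order terms, a Jensen gap and a squared Frobenius norm, are bounded separately there, and we study their difference. The global invertibility of a DDIM step and an exact one-step identity appear in \cite{offsupport}. Distribution-free bounds on the acceleration of the flow are given in \cite{bd,regularity}, and \cite{regularity} uses random atoms for a matching lower bound. First-order weak error expansions go back to \cite{tt}; see \cite{hmp} for diffusion models. The integrated covariance bound in Lemma~\ref{lem:basic} is known from stochastic localization \cite{eldan,benton}. Our variance estimate uses a one-sided Jacobian bound for the flow, in the manner of \cite{km}.

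\paragraph{Abrupt transitions and replicas.}
For a random code, the posterior collapses suddenly onto one codeword, as in the random energy model \cite{derrida,biroli}. This effect underlies the query bounds of \cite{xp,cw}. Identity \eqref{eq:stein} below is related to the Ghirlanda--Guerra identities \cite{gg}. Adding a small random perturbation to regularize overlaps is a standard idea in spin glasses and Bayesian inference \cite{bp}. It is usually applied to typical posteriors. We need it on an event whose time-averaged probability can be as small as $1/d$.

\section{Analysis}\label{sec:analysis}

\subsection{Preliminary facts}

Until Step 4 below, $B$ is fixed. Time integrals run over $[t_0,t_T]$ unless indicated otherwise.

\paragraph{Replicas.}
Given $(t,y)$, draw $X_1,X_2,\dots$ independently from the law of $X$ given $Y_t=y$. The vectors $Z_i=y-e^tX_i$ are called \emph{replicas}. We write $\av{\cdot}$ for the average over them, $\Var$ for the corresponding variance, and $Z$ for a single replica. The symbol $\E$ also averages over $y\sim q_t$. By Bayes' rule, $Z_1$ may be taken to be the true noise, so each replica is standard Gaussian under $\E\av{\cdot}$. Set
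\[
m=\av Z,\qquad \xi=Z-m,\qquad \Sigma=\av{\xi\xi^\top},\qquad \psi=-Z\cdot\xi,\qquad r_{ij}=\frac{Z_i\cdot Z_j}{d}.
\]
The numbers $r_{ij}$ are called \emph{overlaps}.

An event is \emph{negligible} if its probability is at most $\exp(-d^c)$. The replica functions used below have second moments polynomial in $d$. By Cauchy--Schwarz, a negligible event contributes $O(d^{-10})$ to their expectations.

\paragraph{Differentiation rules.}
Let $\D$ denote the derivative along the flow $\dot y=y-m$. For a fixed data point, $\D Z=\xi$ and $\D(-|Z|^2/2)=\psi$. Hence, for $\Phi=\Phi(Z_1,\dots,Z_n)$,
\begin{equation}\label{eq:rules}
\nabla\av\Phi=\sum_{i\le n}\av{\partial_i\Phi-\Phi\,\xi_i},\qquad
\D\av\Phi=\sum_{i\le n}\av{\xi_i\cdot\partial_i\Phi+\Phi\,(\psi_i-\av\psi)}.
\end{equation}
In particular, $\nabla(y-m)=\Sigma\succeq0$. For a vector field $V$, put $\nabla^*V=m\cdot V-\mathrm{div}\,V$, so that $\E[f\,\nabla^*V]=\E[V\cdot\nabla f]$. Since $X$ is bounded, all functions involved grow at most polynomially in $y$, and these operations are justified.

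\paragraph{The local error.}
Define
\begin{equation}\label{eq:A}
A=\D m=\av{\xi\psi},\qquad \mathcal E_t=\nabla^*A,\qquad U=-\log\big((2\pi)^{d/2}q_t\big),\qquad \omega(t)=\frac1d+\E\av{(r_{12}-r_{13})^2}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as:data}, the following hold.
\begin{itemize}
\item[(a)] $\mathcal E_t=\Tr\Sigma+\Tr\Sigma^2-\Var(\psi)$.
\item[(b)] $\D U=\Tr\Sigma$ and $\D\big(\av{|Z|^2}-\frac12|m|^2\big)=2\Tr\Sigma-\Var(\psi)$.
\item[(c)] For locally Lipschitz $\Phi(Z_1,\dots,Z_n)$ with polynomially bounded gradient,
\begin{equation}\label{eq:stein}
\E\Av{\Phi\sum_{i=2}^n(r_{1i}-r_{1,n+1})}=\E\Av{(1-r_{11})\Phi+\frac1d\,Z_1\cdot\sum_{i\le n}\partial_i\Phi}.
\end{equation}
\item[(d)] $\E[\Tr\Sigma^2+\Var(\psi)]\lesssim d^2\omega(t)$, $\ \int\omega\dd t\lesssim d^{-1}\log T$, and $\omega(t)\lesssim d^{-1/2}$ for every $t$.
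\end{itemize}
\end{lemma}

\subsection{Main steps for the proof of Theorem~\ref{thm:ode}}

The lemmas of this subsection are proved in Appendix~\ref{app:aux}.

\paragraph{Step 1: keeping the sign of the local error.}
Let $(y_t)$ be the exact flow started from $q_{t_0}$, and put
\[
F=\int\mathcal E_t(y_t)\dd t .
\]

\begin{lemma}\label{lem:reduce}
If $\|B\|\le T$ and $T\ge\max\{d^2,3\}$, then
\[
\TV\big(p^{\mathsf{ode}},q_{t_T}\big)\lesssim\frac{\log T}{T}\,\E|F|+\frac{d^{0.9}\log^2T}{T}+\frac{\|B\|}{T}.
\]
\end{lemma}

Lemma~\ref{lem:basic} gives $\E|F|\lesssim d\log T$. This proves the theorem when $d$ is bounded, so we assume from now on that $d$ is large. Set
\begin{equation}\label{eq:params}
N=\lfloor d^{1/1000}\rfloor,\qquad \epsilon=N^{-2},\qquad \eta=N^{-8}.
\end{equation}
Fix a smooth odd function $\varphi$ with $\varphi(x)=0$ for $|x|\le\epsilon$ and $\varphi(x)=x$ for $|x|\ge2\epsilon$. We choose it so that $0\le x\varphi(x)\le x^2$, $|\varphi'|\lesssim1$ and $|\varphi''|\lesssim1/\epsilon$. Write
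\[
\Delta=Z_1-Z_2,\qquad x=r_{13}-r_{23},\qquad x'=r_{14}-r_{24},\qquad z=r_{11}-r_{22}.
\]
Then $A=\frac d2\av{\Delta(x-z)}=A^{\mathsf s}+A^{\mathsf l}$, where
\[
A^{\mathsf s}=\frac d2\av{\Delta\,(x-\varphi(x)-z)},\qquad A^{\mathsf l}=\frac d2\av{\Delta\,\varphi(x)}.
\]
Accordingly, $F=F^{\mathsf s}+F^{\mathsf l}$ with $F^{\mathsf s}=\int\nabla^*A^{\mathsf s}(y_t)\dd t$ and $F^{\mathsf l}=\int\nabla^*A^{\mathsf l}(y_t)\dd t$. Both have mean zero.

\paragraph{Step 2: small fluctuations average out.}
The field $A^{\mathsf s}$ points along directions of posterior variance, and the flow expands exactly these directions. An energy estimate turns this into decorrelation in time.

\begin{lemma}\label{lem:small}
$\E[(F^{\mathsf s})^2]\lesssim\epsilon\,d^2\log T$.
\end{lemma}

\paragraph{Step 3: large fluctuations telescope.}
Call an array $(r_{ij})_{i\ne j}$ \emph{two-phase} if
\[
r_{ij}=r_0+\lambda\chi_i\chi_j\qquad\text{for some } r_0,\lambda\in\mathbb{R}\text{ and }\chi_i\in\{0,1\}.
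\]
It describes a posterior in which one cluster is emerging from a background. To see why such arrays help, suppose that the cluster has weight $s$. To leading order,
\[
\D s=d\lambda\,s^2(1-s),\qquad \mathcal E_t=d^2\lambda^2s^2(1-s)(1-2s)=\D\big[d\lambda\,s(1-s)\big].
\]
The error made while $s$ rises from $0$ to $1/2$ is undone while it rises from $1/2$ to $1$. To make this rigorous, we detect two-phase arrays with four replicas.

\begin{definition}
Distinct indices $(i,j,k,l)$ form a \emph{violation} if
\[
|r_{ij}-r_{il}|>\eta,\qquad|r_{ik}-r_{il}|>\eta,\qquad|r_{jk}-r_{ij}|>\eta .
\]
Let $v(t)$ be the probability, under $\E\av{\cdot}$, that $(1,2,3,4)$ is a violation.
\end{definition}

\begin{lemma}\label{lem:rigid}
A symmetric array on at least four indices with no violation is entrywise within $200\eta$ of a two-phase array.
\end{lemma}

\begin{lemma}\label{lem:large}
$\displaystyle\E|F^{\mathsf l}|\lesssim\frac{d\log T}{N}+d^2N^5\int v(t)\dd t$.
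\end{lemma}

So far we have not used any randomness in $B$. For every $B$ with $\|B\|\le T$, including $B=I$, Lemmas~\ref{lem:reduce}, \ref{lem:small} and \ref{lem:large} give
\begin{equation}\label{eq:unconditional}
\TV\big(p^{\mathsf{ode}},q_{t_T}\big)\lesssim\frac{d^{0.999}\log^2T}{T}+\frac{d^2N^5\log T}{T}\int v(t)\dd t+\frac{\|B\|}{T}.
\end{equation}

\paragraph{Step 4: violations are rare under generic noise.}
Changing the length of the true noise tilts the posterior by a linear function of the overlap with that noise. Rescaling $B$ in the direction of the noise adds a quadratic tilt. In the plane of these two parameters, two overlap values can compete along a curve, but three can compete only near isolated points. This leads to the next lemma.

\begin{lemma}\label{lem:generic}
If $\frac18d^{-1/10}\le\delta\le\frac18$, then $\E_B\,v(t)\lesssim N^{-6}\,\E_B\,\omega(t)$ for every $t$.
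\end{lemma}

\paragraph{Step 5: combining the bounds.}
We have $\E\|B\|\lesssim1$, and hence $\P(\|B\|>T)\lesssim1/T$. Lemmas~\ref{lem:generic} and \ref{lem:basic}(d) give $d^2N^5\,\E_B\int v\dd t\lesssim d\log T/N$. Averaging \eqref{eq:unconditional} over $B$ proves Theorem~\ref{thm:ode}.\qed

\section{Discussion}

DDIM and DDPM have the same leading local error $\mathcal E_t$, up to a constant factor. They differ in how it is propagated. The ODE carries the weight of an emerging cluster monotonically from $0$ to $1$, and the error cancels. Under the diffusion, clusters also appear and then vanish. Appendix~\ref{app:ddpm} shows that these failed attempts leave a bias of order $d/T$.

The main open question is whether Lemma~\ref{lem:generic} holds for $B=I$. By \eqref{eq:unconditional}, this would remove the perturbation from Theorem~\ref{thm:ode}. A second question is the correct power of $d$. Our gain is polynomial but far too small to matter numerically, and the proof loses many powers of $N$. It would also be useful to treat inexact scores and step counts between $d$ and $d^2$.

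\appendix

\section{Proof of the preliminary facts (Lemma~\ref{lem:basic})}\label{app:basic}

\paragraph{Part (a).}
For a fixed data point, $\nabla\xi=\Sigma$ and $\nabla\psi=-\xi-\Sigma Z$. Including the change of the posterior weights, we get
\[
\mathrm{div}\,A=-\Tr\Sigma-\Tr\Sigma^2-\mathsf{Cov}(|\xi|^2,\psi).
\]
Also $m\cdot A=\mathsf{Cov}(m\cdot\xi,\psi)$. The claim follows because $|\xi|^2+m\cdot\xi=-\psi$.

\paragraph{Part (b).}
We have $\D U=-\av\psi=\Tr\Sigma$. By \eqref{eq:rules}, the derivative of $\av{|Z|^2}-\frac12|m|^2$ is $2\Tr\Sigma+\mathsf{Cov}(|Z|^2-m\cdot Z,\psi)$, and $|Z|^2-m\cdot Z=-\psi$.

\paragraph{Part (c).}
By \eqref{eq:rules},
\[
\nabla^*\av{Z_1\Phi}=\Av{\Phi\Big(|Z_1|^2-d+\sum_{i=2}^nZ_1\cdot\xi_i\Big)-Z_1\cdot\sum_{i\le n}\partial_i\Phi}.
\]
This has mean zero. Replace $m$ by a fresh replica $Z_{n+1}$ and divide by $d$.

\paragraph{Part (d).}
We have $d^2\av{(r_{12}-r_{13})^2}=2\Tr\Sigma^2+2\Var(m\cdot Z)$. Since $\psi=m\cdot Z-|Z|^2$ and $\E\,\Var(|Z|^2)\le2d$, it follows that
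\[
d^2\omega\asymp d+\E[\Tr\Sigma^2+\Var(\psi)].
\]
Part (a) and $\E\,\mathcal E_t=0$ give $\E\,\Tr\Sigma^2\le\E\,\Var(\psi)$. Part (b) and $\E\av{|Z|^2}=d$ give $\int\E\,\Var(\psi)\dd t\le d+2d(t_T-t_0)$. This proves the first two claims. For the third, apply \eqref{eq:stein} with $\Phi=r_{12}$. Its left side is $\frac12\E\av{(r_{12}-r_{13})^2}$, and its right side is $O(d^{-1/2})$.\qed

\section{Proof of auxiliary lemmas}\label{app:aux}

We use one formula twice. Suppose that $V=\frac d2\av{\Delta\,\Psi(x,z)}$. When all replicas are translated together, the gradients of $x$, $x'$ and $z$ are $\Delta/d$, $\Delta/d$ and $2\Delta/d$. Also $m+\xi_1+\xi_2+\xi_3=Z_1+Z_2+Z_3-2m$. Hence \eqref{eq:rules} gives
\begin{equation}\label{eq:div}
\nabla^*V=\frac{d^2}2\av{\Psi\cdot(z+x-2x')}-\frac12\av{|\Delta|^2(\partial_x\Psi+2\partial_z\Psi)}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:reduce}}

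We may assume that $T$ exceeds a large constant. Since $\TV(q_{t_0},\mathcal N(0,I))\le e^{t_0}R\|B\|\le\|B\|/T$, we may also start the sampler from $q_{t_0}$. Let $p$ be the resulting output density.

\paragraph{Bounds along an exact trajectory.}
Put $\Lambda=C_1d\log T$ with $C_1$ large. With probability at least $1-1/T$, the point $y_{t_T}$ lies in a ball of radius $T^{O(1)}$. A volume bound then gives $\P(U(y_{t_T})>\Lambda)\le2/T$. Fix a trajectory with $U(y_{t_T})\le\Lambda$.

By Lemma~\ref{lem:basic}(b), $0\le U\le\Lambda$ along the whole trajectory, and $\int\Tr\Sigma\dd t\le\Lambda$. The identity $\av{e^{|Z|^2/2}}=e^U$ gives $\av{|Z|^2}\le2U$. So the second identity in Lemma~\ref{lem:basic}(b) yields $\int\Var(\psi)\dd t\le4\Lambda$. As $|A|^2\le\|\Sigma\|\Var(\psi)$, we obtain $\int|A|\dd t\le2\Lambda$.

\paragraph{The numerical trajectory with the same endpoint.}
The map \eqref{eq:ode} is a gradient map with Jacobian $(1+b)I+(a-b)\Sigma\succeq I$. It is therefore a diffeomorphism with a $1$-Lipschitz inverse. Let $(\widehat y_n)$ be its trajectory with $\widehat y_T=y_{t_T}$. The exact flow satisfies
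\[
y_{t_{n+1}}=e^hy_{t_n}-\int_0^he^{h-s}m_{t_n+s}(y_{t_n+s})\dd s .
\]
One numerical step from $y_{t_n}$ thus misses $y_{t_{n+1}}$ by at most $a\int_{t_n}^{t_{n+1}}|A|\dd t+b\sqrt{2\Lambda}$. Summing backward,
\begin{equation}\label{eq:shadow}
\max_n|\widehat y_n-y_{t_n}|\lesssim\varrho:=hd\log^{3/2}T .
\end{equation}
Since $T\ge d^2$, both $\varrho\sqrt\Lambda$ and $h\Lambda$ are small. Since $|\nabla U|\le\sqrt{2U}$, we have $U\le2\Lambda$ on the segment from $y_{t_n}$ to $\widehat y_n$.

\paragraph{Local estimates.}
Put $\mathcal M=\Lambda+\Tr\Sigma^2+\Var(\psi)$. Wherever $U\le2\Lambda$, each $f\in\{\Tr\Sigma,\av{|Z|^2},\Tr\Sigma^2,\Var(\psi)\}$ satisfies
\begin{equation}\label{eq:local}
|\nabla f|\lesssim\sqrt\Lambda\,\mathcal M,\qquad|\D f|\lesssim\Lambda\mathcal M .
\end{equation}
Indeed, $\av{e^{|Z|^2/2}}\le e^{2\Lambda}$, so replicas with $|Z|^2>10\Lambda$ contribute $O(1)$ to any fixed moment, even with an extra weight $e^{|Z|^2/10}$. Each $f$ is the average of a nonnegative function. The terms of \eqref{eq:rules} that come from the weights are therefore $O(\sqrt\Lambda f+1)$ and $O(\Lambda f+1)$.

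The remaining terms are immediate for the first three choices of $f$. For $\Var(\psi)$ they are
\[
-2\,\mathsf{Cov}\big(\psi,(I+\Sigma)\xi\big)\qquad\text{and}\qquad2\,\mathsf{Cov}\big(\psi,\psi-|\xi|^2+A\cdot\xi\big).
\]
These obey \eqref{eq:local} by Cauchy--Schwarz and $\|\Sigma\|\lesssim\min\{\Lambda,\sqrt{\mathcal M}\}$.

\paragraph{The density ratio.}
One numerical step sends each replica $Z$ to $Z+a\xi+bm$. By the change of variables formula, $\log(p/q_{t_T})(y_{t_T})=\sum_n\ell_n(\widehat y_n)$, where
\[
\ell_n=-\log\det\big((1+b)I+(a-b)\Sigma\big)-\log\Av{\exp\Big(\frac{|Z|^2-|Z+a\xi+bm|^2}2\Big)}.
\]
The first term is $-a\Tr\Sigma-b(d-\Tr\Sigma)+\frac{a^2}2\Tr\Sigma^2+O(h^3\Lambda\mathcal M)$. In the second term, the exponent has mean $-a\Tr\Sigma-b|m|^2-\frac{a^2}2\Tr\Sigma+O(h^4\Lambda)$. Its centered part is $a(\psi-\av\psi)+O(h^2(|Z|^2+\Lambda))$. Taylor expansion and Lemma~\ref{lem:basic}(a) give
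\[
\ell_n=\frac{h^2}2\mathcal E_{t_n}+b\big(\av{|Z|^2}-d\big)+O(h^3\Lambda\mathcal M).
\]
By \eqref{eq:shadow} and \eqref{eq:local}, $\mathcal M$ changes by a bounded factor between $\widehat y_n$ and $y_t$ for $t\in[t_n,t_{n+1}]$. The same two bounds give
\[
\log\frac{p}{q_{t_T}}(y_{t_T})=\frac h2F+b\sum_n\big(\av{|Z|^2}-d\big)(y_{t_n})+O\Big(h\varrho\sqrt\Lambda\int\mathcal M\dd t\Big).
\]
The second term has expected absolute value $O(Th^2\sqrt d)$. By Lemma~\ref{lem:basic}(d), the third has expectation $O(d^{5/2}\log^6T/T^2)$, which is $O(d^{0.9}/T)$ for $T\ge d^2$. The lemma follows from $\TV(p,q)\le\E_q\min\{1,|\log(p/q)|\}$.\qed

\subsection{Proof of Lemma~\ref{lem:small}}

By \eqref{eq:div}, $S:=\nabla^*A^{\mathsf s}=\av\Gamma$, where
\[
\Gamma=\frac{d^2}2\big(x-\varphi(x)-z\big)(z+x-2x')+\frac12|\Delta|^2\big(1+\varphi'(x)\big).
\]
For a vector $w$, every term of $w\cdot A^{\mathsf s}$ and of $w\cdot\nabla S$ contains a factor $w\cdot\Delta$ or $w\cdot\xi_i$. By Cauchy--Schwarz,
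\begin{equation}\label{eq:IJ}
|w\cdot A^{\mathsf s}|\le J_1\sqrt{w^\top\Sigma w},\qquad|w\cdot\nabla S|\le J_2\sqrt{w^\top\Sigma w},
\end{equation}
where
\[
J_1^2\lesssim d^2\av{x^2+z^2},\qquad J_2^2\lesssim\av{\Gamma^2}+d^2\av{x^2+z^2}+\frac{\av{|\Delta|^4}}{d^2\epsilon^2}.
\]
We have $|x-\varphi(x)|\le2\epsilon$, and the event $|z|>\epsilon$ is negligible. Since $\E\av{x^2+z^2}\lesssim\omega$ and $\omega\ge1/d$, we get $\E J_1^2\lesssim d^2\omega$ and $\E J_2^2\lesssim\epsilon^2d^4\omega$.

Let $f_t(y)$ be the integral of $S$ over $[t_0,t]$ along the trajectory that passes through $y$ at time $t$. Then $\D f=S$. So $w_t=\nabla f_t(y_t)$ satisfies $\dot w=\nabla S-\Sigma w$ with $w_{t_0}=0$. Integrating the derivative of $|w|^2/2$ and using \eqref{eq:IJ},
\[
\int w^\top\Sigma w\dd t\le\int J_2\sqrt{w^\top\Sigma w}\dd t,\qquad\text{and hence}\qquad\int w^\top\Sigma w\dd t\le\int J_2^2\dd t .
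\]
Integration by parts now gives
\[
\E[(F^{\mathsf s})^2]=2\int\E[f_tS]\dd t=2\int\E[w_t\cdot A^{\mathsf s}]\dd t\le2\Big(\int\E J_1^2\dd t\int\E J_2^2\dd t\Big)^{1/2}\lesssim\epsilon d^3\int\omega\dd t .
\]
Apply Lemma~\ref{lem:basic}(d).\qed

\subsection{Proof of Lemma~\ref{lem:rigid}}

Call a triangle $ijk$ \emph{flat} if its three entries are pairwise within $2\eta$. Since neither $(i,j,k,l)$ nor $(i,k,j,l)$ is a violation, we have the following rule.
\begin{itemize}
\item[(i)] If $r_{ij}$ and $r_{ik}$ both differ from $r_{il}$ by more than $\eta$, then $ijk$ is flat.
\end{itemize}
It implies a second rule.
\begin{itemize}
\item[(ii)] If $|r_{ij}-r_{ik}|>4\eta$, then for every other index $l$ exactly one of $ijl$ and $ikl$ is flat.
\end{itemize}
Indeed, they cannot both be flat. Moreover, $r_{il}$ differs by more than $\eta$ from at least one of $r_{ij}$ and $r_{ik}$, so (i) makes one of the triangles flat.

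If all entries lie within $200\eta$ of each other, use a constant array. Otherwise some triangle, say $123$, has two entries that differ by more than $100\eta$. Its entries cannot all differ pairwise by more than $4\eta$. In that case (ii) would make exactly one triangle flat in each pair from $\{124,134,234\}$, which is impossible. After relabeling, $|r_{13}-r_{23}|\le4\eta$, and $r_{12}$ differs from both by more than $96\eta$.

Set $\chi_1=\chi_2=1$. For $i\ge3$, set $\chi_i=1$ exactly when $12i$ is flat. If $\chi_i=1$, then $r_{1i}$ and $r_{2i}$ are within $2\eta$ of $r_{12}$. If $\chi_i=0$, they are within $6\eta$ of $r_{13}$, because for $i>3$ rule (ii) makes $13i$ and $23i$ flat.

Now take distinct $i,j\ge3$. If $\chi_i=0$, then $12i$ is not flat, so (i) forces $r_{ij}$ to be within $\eta$ of $r_{i1}$ or $r_{i2}$. If $\chi_i=\chi_j=1$, then $r_{1i}$ and $r_{1j}$ are far from $r_{13}$, so $1ij$ is flat. In all cases, $r_{ij}$ is within $7\eta$ of $r_{13}+(r_{12}-r_{13})\chi_i\chi_j$.\qed

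\subsection{Proof of Lemma~\ref{lem:large}}

\paragraph{An approximate antiderivative.}
Let $n=N-2$. For $3\le i\le n$, put $u_i=r_{1i}-\mathrm{median}(r_{12},r_{1i},r_{2i})$, and define
\[
\Phi=\varphi\Big(\max_i\,(u_i)_+-\max_i\,(u_i)_-\Big),\qquad G=d\av\Phi .
\]
The function $\Phi$ is $O(1)$-Lipschitz in the maximum norm of the array. Define three functions of the overlaps of $N$ replicas:
\begin{align*}
H_1&=\tfrac12\varphi(x)(x-2x'),\\
H_2&=\Phi\sum_{i=1}^n(r_{i,n+1}-r_{n+1,n+2}),\\
H_3&=\frac1{n-1}\Big[\Phi\sum_{i=2}^n(r_{1i}-r_{1,n+1})+\tfrac12x\varphi(x)\Big].
\end{align*}
Let $\mathcal R$ be the event that two off-diagonal overlaps differ by at least $\epsilon$. Outside $\mathcal R$, the functions $\varphi(x)$ and $\Phi$ vanish, and so do their derivatives. Since $\E\av{(r_{ij}-r_{12})^2}\le4\omega$ for $i\ne j$,
\begin{equation}\label{eq:range}
\P(\mathcal R)\lesssim N^2\epsilon^{-2}\omega=N^6\omega .
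\end{equation}

Outside a negligible event, $|r_{ii}-1|\le\eta$ for all $i\le N$ and $|m|^2\le2d$. Apply \eqref{eq:div} to $A^{\mathsf l}$, and apply \eqref{eq:rules} to $G$. In the latter, $\psi_i-\av\psi$ may be replaced by $d(r_{i,n+1}-r_{n+1,n+2})-d(r_{ii}-r_{n+1,n+1})$. The terms containing diagonal overlaps are $O(d^2N\eta)\one_{\mathcal R}$. The terms containing derivatives of $\varphi$ or $\Phi$ are $O(d)\one_{\mathcal R}$. By \eqref{eq:params} and \eqref{eq:range},
\begin{equation}\label{eq:approx}
\E\big|\nabla^*A^{\mathsf l}-d^2\av{H_1}\big|+\E\big|\D G-d^2\av{H_2}\big|\lesssim d^2\omega/N .
\end{equation}
In the same way, \eqref{eq:stein} and $x\varphi(x)\le x^2$ give
\begin{equation}\label{eq:H3}
\E\av{H_3}\lesssim\omega/N .
\end{equation}

\paragraph{An inequality on two-phase arrays.}
Let $\overline H_k$ be the average of $H_k$ over all permutations of the $N$ replicas. We claim that every two-phase array satisfies
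\begin{equation}\label{eq:bernstein}
(\overline H_1-\overline H_2)_+\le\overline H_3 .
\end{equation}
On such an array, $x=\lambda\chi_3(\chi_1-\chi_2)$ and $u_i=\lambda\chi_1(1-\chi_2)\chi_i$. Let the labels $\chi_i$ be independent Bernoulli$(s)$ variables. Then $\Phi$ has mean
\[
\varphi(\lambda)\,s\big[(1-s)-(1-s)^{n-1}\big].
\]
Multiplying a function of some labels by $\sum_i(\chi_i-s)$, summed over those labels, applies the operator $s(1-s)\frac{\mathrm d}{\mathrm ds}$ to its mean. The means of the three functions are therefore $\lambda\varphi(\lambda)$ times
\begin{align*}
H_1:&\quad s^2(1-s)(1-2s),\\
H_2:&\quad s^2(1-s)\big[1-2s-(1-s)^{n-1}+(n-1)s(1-s)^{n-2}\big],\\
H_3:&\quad s^2(1-s)^{n-1}.
\end{align*}
So $H_3$ and $H_3-H_1+H_2$ have means
\[
\lambda\varphi(\lambda)\big[s^2(1-s)^{N-2}+s^3(1-s)^{N-3}\big]\qquad\text{and}\qquad n\lambda\varphi(\lambda)\,s^3(1-s)^{N-3}.
\]
The mean of any function $H$ of the labels is $\sum_j\binom Nj\overline H(j)s^j(1-s)^{N-j}$, where $\overline H(j)$ is its symmetrized value when exactly $j$ labels equal one. These polynomials in $s$ are linearly independent, and $\lambda\varphi(\lambda)\ge0$. Hence $\overline H_3\ge0$ and $\overline H_3-\overline H_1+\overline H_2\ge0$, which proves \eqref{eq:bernstein}.

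\paragraph{General arrays.}
On bounded arrays, each $\overline H_k$ is $O(N)$ and is $O(N)$-Lipschitz. Lemma~\ref{lem:rigid} and \eqref{eq:bernstein} give
\[
(\overline H_1-\overline H_2)_+\le\overline H_3+CN\eta\,\one_{\mathcal R}+CN\,\one\{\text{some violation occurs}\}.
\]
The last event has probability at most $N^4v(t)$. We have $\av{H_k}=\av{\overline H_k}$ by exchangeability. Together with \eqref{eq:range}--\eqref{eq:H3}, this gives
\[
\E\big(\nabla^*A^{\mathsf l}-\D G\big)_+\lesssim d^2\big(\omega/N+N^5v\big).
\]
The function $G$ is locally Lipschitz along trajectories, so the integral of $\D G$ is the difference of its endpoint values. By \eqref{eq:range} and Lemma~\ref{lem:basic}(d), $\E|G|\lesssim N^6\sqrt d\le d/N$ at every time. Finally, $\E F^{\mathsf l}=0$ gives $\E|F^{\mathsf l}|=2\E(F^{\mathsf l})_+$. Integrating the last display in time proves the lemma.\qed

\subsection{Proof of Lemma~\ref{lem:generic}}

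Fix $t$. In this proof, probabilities include the randomness of $B$. Put $L=N^{38}$ and $K=L^7$, so that $K\le d^{0.266}$ and $L\eta^4=N^6$.

\paragraph{Step 1: a two-parameter exponential family.}
Take $Z_1$ to be the true noise, so that $y=e^tBX_0+Z_1$ with $B,X_0,Z_1$ independent. Write $Z_1=\rho\sqrt d\,u$ and $B^\top u=\kappa u'$, where $u,u'$ are unit vectors and $\rho,\kappa>0$. Let $P=I-uu^\top$, and condition on $\mathcal H=(X_0,u,u',PB)$. For a data point $x_0$, define
\[
\zeta=\frac{e^t\,u'\cdot(X_0-x_0)}{\sqrt d},\qquad w=\frac{e^tPB(X_0-x_0)}{\sqrt d}.
\]
These functions of $x_0$ are determined by $\mathcal H$. The corresponding replica is $\sqrt d\,[(\rho+\kappa\zeta)u+w]$. The posterior is therefore proportional to
\[
e^{-\alpha\zeta-\beta\zeta^2}\,e^{-d|w|^2/2}\,p_{\mathsf{data}}(\mathrm dx_0),\qquad\alpha=d\rho\kappa,\quad\beta=d\kappa^2/2 .
\]
For $i,j\ge2$, the overlaps are
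\begin{equation}\label{eq:overlaps}
r_{1i}=\rho(\rho+\kappa\zeta_i),\qquad r_{ij}=(\rho+\kappa\zeta_i)(\rho+\kappa\ze_j)+w_i\cdot w_j .
\end{equation}

\paragraph{Step 2: the parameters are locally uniform.}
Given $u$, we have $B^\top u=u+\delta g/\sqrt d$ with $g$ standard Gaussian and independent of $(X_0,\rho,PB)$. So the density of $(\rho,\kappa)$ given $\mathcal H$ is proportional to
\[
\rho^{d-1}e^{-d\rho^2/2}\,\kappa^{d-1}e^{-d|\kappa u'-u|^2/(2\delta^2)}.
\]
Its logarithm has partial derivatives
\[
\frac{d-1-d\rho^2}{\rho}\qquad\text{and}\qquad\frac{d-1-|g|^2-\sqrt d\,(u\cdot g)/\delta}{\kappa}.
\]
Outside a negligible event, both are $O(d^{0.55}/\delta)$ and $\rho,\kappa\in[0.95,1.05]$. Call such parameter values \emph{typical}. Near them, the second derivatives are $O(d/\delta^2)$.

Moving $(\alpha,\beta)$ by $O(K)$ from a typical value moves $(\rho,\kappa)$ by $O(K/d)$. The log density of $(\alpha,\beta)$, including the Jacobian factor, then changes by
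\[
O\big(Kd^{-0.45}/\delta+K^2/(d\delta^2)\big)=o(1).
\]
Tile the $(\alpha,\beta)$-plane with squares of side $K$, and keep the squares $Q$ that contain a typical value. Let $Q^+$ be the concentric square of side $3K$. The conditional density is constant on $Q^+$ up to a factor $2$, and each point lies in at most nine of the enlarged squares.

On $Q^+$, we have $\rho,\kappa\in[0.9,1.1]$. A replica with $|\zeta|>3$ then has norm larger than $1.5\sqrt d$, which is a negligible event. We may therefore replace the posterior by its normalized restriction $\pi=\pi_{\alpha,\beta}$ to $\{|\zeta|\le3\}$. With replicas $2,3,4$ drawn from $\pi$, define
\[
\mathsf v=\pi^{\otimes3}\{(1,2,3,4)\text{ is a violation}\},\qquad
\mathsf n=\E_{\pi^{\otimes2}}\min\{1,(r_{23}-r_{12})^2\},\qquad
\sigma^2=\Var_\pi(\zeta).
\]
It suffices to prove, for every retained square, that
\begin{equation}\label{eq:square}
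\iint_Q\mathsf v\dd\alpha\dd\beta\lesssim\frac1{L\eta^4}\iint_{Q^+}\mathsf n\dd\alpha\dd\beta+K^2d^{-10}.
\end{equation}
Indeed, weighting by the density, summing over squares and averaging over $\mathcal H$ then gives $\E_Bv\lesssim N^{-6}\E_B\omega+d^{-10}$. The last term is absorbed because $\omega\ge1/d$.

By \eqref{eq:overlaps} and the triangle inequality, $\mathsf v\lesssim\sigma^2/\eta^2$ and $\sigma^2\lesssim\mathsf n$ on $Q^+$. Also $\partial_\alpha\E_\pi\zeta=-\sigma^2$, so
\begin{equation}\label{eq:total}
\int_{\mathbb{R}}\sigma^2(\alpha,\beta)\dd\alpha\le6\qquad\text{for every }\beta .
\end{equation}
Call a point of $Q$ \emph{active} if $\mathsf v\ge d^{-10}$. Inactive points are covered by the last term of \eqref{eq:square}. We may thus assume that $Q$ contains an active point $(\alpha_0,\beta_0)$.

\paragraph{Step 3: an active point forces a long transition curve.}
We claim that
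\begin{equation}\label{eq:curve}
\iint_{Q^+}\mathsf n\dd\alpha\dd\beta\gtrsim\eta^2K .
\end{equation}
A violation requires $|\zeta_2-\zeta_4|>\eta/2$. Searching over a grid of mesh $\eta/4$, we find $\theta$ such that $\{\zeta\le\theta\}$ and $\{\zeta\ge\theta+\eta/4\}$ both have mass at least $d^{-11}$ under $\pi_{\alpha_0,\beta_0}$.

Let $|\beta-\beta_0|\le\eta K/1000$. At $(\alpha_0+K,\beta)$, the mass of $\{\zeta>\theta+\eta/16\}$ is at most
\[
d^{11}\exp(-\eta K/16+9\eta K/1000).
\]
So $\E_\pi\zeta\le\theta+\eta/12$ at that point. In the same way, $\E_\pi\zeta\ge\theta+\eta/6$ at $(\alpha_0-K,\beta)$. Hence $\int_{\alpha_0-K}^{\alpha_0+K}\sigma^2\dd\alpha\ge\eta/12$. Integrating over $\beta$ proves \eqref{eq:curve}.

\paragraph{Step 4: three competing values are rare.}
Divide $[-3,3]$ into $6L$ bins of length $1/L$. Call a bin \emph{heavy} if its $\pi$-mass is at least $e^{-10L}$. Call $(\alpha,\beta)$ \emph{crowded} if there are three heavy bins, no two of which are adjacent.

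Fix three such bins, and suppose that they are heavy at both $(\alpha,\beta)$ and $(\alpha',\beta')$. The log likelihood ratio between the two measures is a quadratic in $\zeta$ with leading coefficient $\beta-\beta'$. By the intermediate value theorem, it has absolute value at most $10L$ at some point in the closure of each bin. These three points are at least $1/L$ apart. The second divided difference then gives $|\beta-\beta'|\lesssim L^3$.

There are $O(L^3)$ triples of bins. So the values of $\beta$ at crowded points lie in a set of measure $O(L^6)$. By \eqref{eq:total} and \eqref{eq:curve}, the crowded points contribute at most
\[
\frac{CL^6}{\eta^2}\lesssim\frac{L^6}{K\eta^4}\iint_{Q^+}\mathsf n=\frac1{L\eta^4}\iint_{Q^+}\mathsf n
\]
to the left side of \eqref{eq:square}.

\paragraph{Step 5: the remaining violations persist under tilting.}
Consider an active point that is not crowded. Its heavy bins are covered by two intervals $I$ and $I'$, each of length at most $2/L$. The mass outside them is at most $6Le^{-10L}$.

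If $\zeta_2,\zeta_3,\zeta_4$ all lie in $I\cup I'$, a violation requires $\zeta_2,\zeta_3$ to lie in one interval and $\zeta_4$ in the other. Since the point is active, both intervals have mass at least $d^{-11}$, and they are at least $\eta/4$ apart. Let $b_I$ be the probability that $|r_{23}-r_{12}|>\eta$ given $\zeta_2,\zeta_3\in I$, and define $b_{I'}$ likewise. The outside mass is much smaller than $\mathsf v$, so
\[
\mathsf v\lesssim\pi(I)\pi(I')(b_I+b_{I'})\lesssim\frac{\sigma^2}{\eta^2}(b_I+b_{I'}).
\]

Shift $\alpha$ by an amount between $L/2$ and $L$, in the direction that favors $I$ over $I'$. Relative to the mass of $I$, the mass of $I'$ becomes at most $d^{11}e^{-L\eta/8}$, and the outside mass becomes at most $6Ld^{11}e^{-4L}$. Thus $I$ now has mass at least $1/2$. The conditional law on $I$ changes by a density factor between $e^{-2}$ and $e^2$. By \eqref{eq:overlaps}, each overlap changes by $O(L/d)=o(\eta)$. At the shifted point we therefore have $\mathsf n\gtrsim\eta^2b_I$.

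The opposite shift treats $I'$. Averaging over the size of the shift gives
\[
\mathsf v(\alpha,\beta)\lesssim\frac{\sigma^2(\alpha,\beta)}{L\eta^4}\int_{-L}^L\mathsf n(\alpha+s,\beta)\dd s .
\]
Enlarge the last integral to the full width of $Q^+$, integrate over $Q$, and use \eqref{eq:total}. This completes the proof of \eqref{eq:square}.\qed

\section{Proof of Theorem~\ref{thm:ddpm}}\label{app:ddpm}

\paragraph{Step 1: a random code.}
Let $I_t=\frac12\log\det(I+e^{2t}BB^\top)$ and $\lambda=\lambda_t=\partial_tI_t$. The Gaussian Poincar\'e inequality shows that $I_0$ has variance at most $1$. Set $M=\lceil\exp(\E I_0)\rceil$, which is at most $e^d$. With probability at least $1/2$, the singular values of $B$ lie in $[1/2,2]$ and $|I_0-\log M|\le3$. Fix such a matrix $B$. Then $\lambda_t\asymp d$ for $-1\le t\le0$.

Let $p_{\mathsf{data}}$ be uniform on independent points $c_1,\dots,c_M\sim\mathcal N(0,I)$. We show that the TV error, averaged over this code, is at least $cdh$. This suffices for the following reasons. We have $h\ge\log T/T$, and the event $\max_j|c_j|>10\sqrt d$ has probability at most $e^{-d}=o(dh)$. After averaging over $B$, we can therefore fix a code in the required ball.

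Let $\overline q_t$ be the density of $\mathcal N(0,I+e^{2t}BB^\top)$, and let $\gamma$ be the standard Gaussian density. Define
\[
w_j(t)=\frac{\gamma(y-e^tBc_j)}{M\,\overline q_t(y)},\qquad\mathcal W_t=\sum_jw_j(t)=\frac{q_t}{\overline q_t},\qquad\pi_j=\frac{w_j(t)}{\mathcal W_t},\qquad Q_k=\sum_j\pi_j^k .
\]
The $\pi_j$ are the posterior weights. Our test function is $f=(1+d^{-10}\mathcal W_0)^{-1}\in[0,1]$. Put $f_t(y)=\E[f(Y_0)\mid Y_t=y]$, with the code held fixed.

\paragraph{Step 2: the leading weak error.}
The process \eqref{eq:forward} is a Markov diffusion with noise coefficient $\sqrt2$. Its exact step is the DDPM step \eqref{eq:ddpm} minus $2\sinh(h)\xi$, where the centered replica $\xi$ is independent of $W_n$. Taylor expansion shows that the one-step error on the test function $f_{t+h}$ is
\[
-2h^2\,\Tr(\Sigma\nabla^2f_t)+O\big(h^{5/2}\mathsf{poly}\big).
\]
Here $\mathsf{poly}$ denotes a fixed polynomial in $d$, $|y|$ and $\max_j|c_j|$.

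To justify such bounds, note that $|\xi|\le4\max_j|c_j|$ for $t\le0$. Moreover, $f_t=\av g$, where
\begin{equation}\label{eq:g}
g(X,y)=\E_Wf\big(X+e^t(y-e^tX)+\sqrt{1-e^{2t}}\,W\big),\qquad W\sim\mathcal N(0,I).
\end{equation}
Thus the spatial derivatives of $f$, $f_t$ and $\Sigma$ of any fixed order are polynomially bounded. So are their time derivatives, using the backward equation for $f_t$. The iterates also have polynomially bounded moments.

Telescope the one-step errors along the sampler. The same expansion, with test function $\Tr(\Sigma\nabla^2f_t)$, shows that its means under the sampler and under $q_t$ differ by $O(h\log T\cdot\mathsf{poly})$. Integration by parts gives $\E\,\Tr(\Sigma\nabla^2f_t)=-\E[A\cdot\nabla f_t]$, because $\Sigma m-\mathrm{div}\,\Sigma=\av{\xi(m\cdot\xi+|\xi|^2)}=-A$.

From now on, $\E$ also averages over the code. We have shown that
\begin{equation}\label{eq:weak}
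\E f(\widehat y_T)-\E f(Y_0)=2h\int\E[A\cdot\nabla f_t]\dd t+O\big(d^{O(1)}h^{3/2}\log T+1/T\big),
\end{equation}
where $1/T$ accounts for the initialization. The remainder is $o(dh)$ when $T\ge d^C$ with $C$ large. It remains to prove that the integral, which also equals $\int\E[f_t\mathcal E_t]\dd t$, is at least $cd$.

\paragraph{Step 3: overlaps of the code.}
By symmetry, let $c_1$ be the true codeword. Let $\overline\pi$ be the posterior law of the noise given $Y_t$ under the Gaussian prior $\mathcal N(0,BB^\top)$. For any $H\ge0$ and $s>0$,
\begin{equation}\label{eq:first}
\E\Big[\sum_{j\ne1}w_j(t)H(Y_t-e^tBc_j)\,\Big|\,c_1,(Y_u)_u\Big]=\Big(1-\frac1M\Big)\E_{\overline\pi}H,\qquad\P(\mathcal W_t\le s)\le s .
\end{equation}
The first relation holds because the other codewords are independent Gaussians. The second holds because $\mathcal W_t=q_t/\overline q_t$.

Under the Gaussian prior, the inner product of two replicas has mean $d-\lambda$. It is a Gaussian quadratic form with bounded coefficients, so it is within $d^{0.55}$ of its mean outside a negligible event. Using \eqref{eq:first} with $s$ equal to the square root of that probability transfers this statement to replicas from distinct codewords. Let $\one_{ij}$ indicate that replicas $i$ and $j$ come from the same codeword. Outside a negligible event,
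\begin{equation}\label{eq:code}
Z_i\cdot Z_j=d-\lambda+\lambda\one_{ij}+O(d^{0.55}),
\end{equation}
including when $i=j$. For $-1\le t\le0$, it follows that
\begin{equation}\label{eq:amb}
2\E[\pi_1(1-\pi_1)]=\E\av{|\one_{13}-\one_{23}|}\lesssim\E\,\omega(t)\lesssim d^{-1/2}.
\end{equation}

We also have the exact formula
\begin{equation}\label{eq:w1}
\log w_1(t)=I_t-\log M+\tfrac12\big(Y_t^\top(I+e^{2t}BB^\top)^{-1}Y_t-|Z_t|^2\big).
\end{equation}
In an eigenbasis of $BB^\top$, the last term is a sum of $d$ independent centered Gaussian quadratic forms. Its variance is $O(d)$, and is of order $d$ for $-1\le t\le0$. Its increment from $t$ to $0$ has variance $O(|t|d)$. A centered Gaussian quadratic form has exponential tails on the scale of its standard deviation.

\paragraph{Step 4: extracting a nonnegative term.}
Put $A^\star=\frac\lambda2\av{\Delta(\one_{13}-\one_{23})}$. By \eqref{eq:code} and Cauchy--Schwarz,
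\[
\E|A-A^\star|^2\lesssim d^{1.1}(\E\|\Sigma\|^2)^{1/2}.
\]
Lemma~\ref{lem:basic}(d) bounds the time integral of this by $O(d^{1.6}\log T)$. Since $f_t(Y_t)$ is a martingale in $[0,1]$, we have $\int\E|\nabla f_t|^2\dd t\le1$. Replacing $A$ by $A^\star$ therefore changes the integral in \eqref{eq:weak} by $O(d^{0.8}\sqrt{\log T})=o(d)$.

For $t\le-d^{-0.4}$, \eqref{eq:w1} gives $\log w_1(t)\le-cd^{0.6}$ outside a negligible event. By \eqref{eq:first}, the collision probability $\E\av{\one_{12}}=\E\pi_1$ is then negligible. So these times contribute $o(1)$.

Now let $-d^{-0.4}\le t<0$. We have $\nabla f_t=\av{\nabla_yg}-\av{g\xi}$, and \eqref{eq:g} gives $|\nabla_yg|\lesssim|t|^{-1/2}$. By \eqref{eq:amb}, $\E|A^\star|\lesssim d$. The first part of $\nabla f_t$ thus contributes $O(d^{0.8})$ after integration. For the second part, write
\[
-A^\star\cdot\av{g\xi}=-\frac\lambda2\av{(\one_{13}-\one_{23})\,\Delta\cdot(Z_4-Z_5)\,g(X_4,y)}
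\]
and substitute \eqref{eq:code}. By \eqref{eq:amb}, the resulting error integrates to $O(d^{0.65})$. The main term is
\[
\lambda^2\sum_j\pi_j\,g(Bc_j,y)\big[Q_3-Q_2^2-\pi_j(\pi_j-Q_2)\big].
\]
Since $Q_2\ge\pi_j^2$, Bayes' rule shows that its expectation is at least
\begin{equation}\label{eq:main}
\lambda^2\,\E\big[f(Y_0)(Q_3-Q_2^2)\big]-\lambda^2\,\E\big[f(Y_0)\pi_1(1-\pi_1)\big].
\end{equation}

The second term of \eqref{eq:main} integrates to $o(d)$. On $|t|\le d^{-0.6}$, its integral is $O(d^{0.9})$ by \eqref{eq:amb}. At the remaining times, \eqref{eq:w1} gives $w_1(0)\ge d^{40}w_1(t)$ outside a negligible event. Then either $w_1(t)\le d^{-20}$ or $f(Y_0)\le d^{-10}$. Together with \eqref{eq:first}, this gives $\E[f(Y_0)\pi_1]\lesssim d^{-10}$.

The first term of \eqref{eq:main} is nonnegative, because
\begin{equation}\label{eq:positive}
Q_3-Q_2^2=\frac12\sum_{i,j}\pi_i\pi_j(\pi_i-\pi_j)^2 .
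\end{equation}

\paragraph{Step 5: wrong codewords appear often enough.}
Fix $t\in[-d^{-1/2},0]$. By \eqref{eq:w1} and the central limit theorem, $\max\{w_1(t),w_1(0)\}\le1$ with probability at least $1/3$.

Given $Y_t$, the law $\overline\pi$ is Gaussian. Its covariance is diagonal in the eigenbasis of $BB^\top$, with eigenvalues of order one. Let $\overline m$ be its mean, and let $w=\gamma(Z)/(M\overline q_t(Y_t))$ for $Z\sim\overline\pi$. Unconditionally, $w$ has the law of $w_1(t)$. By Markov's inequality, with probability at least $0.9$,
\[
|\E_{\overline\pi}\log w|\le C\sqrt d\qquad\text{and}\qquad\sum_i|\overline m_i|^3\le Cd .
\]
Condition on $c_1$ and a path $(Y_u)$ satisfying all these conditions, an event of probability at least $1/5$.

Under $\overline\pi$, the variable $\log w$ is a constant plus a sum of $d$ independent terms. Its variance is of order $d$, and the centered third absolute moments of the terms sum to $O(d)$. The Berry--Esseen theorem has error $O(d^{-1/2})$ here. It gives constants $c_1'>0$ and $C_1'>1$ such that
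\[
\overline\pi(w\le1/d)\ge c_1',\qquad\overline\pi(1\le w\le C_1')\ge d^{-1/2}.
\]
By \eqref{eq:first}, $\sum_{j\ne1}\P(1\le w_j(t)\le C_1')\gtrsim d^{-1/2}$.

For $j\ne1$, consider the codewords other than $c_1$ and $c_j$. Their total weight is at most $10$ with probability at least $0.9$. The sum of those weights that are at most $1/d$ has mean at least $(1-2/M)c_1'$ and variance at most $1/d$. So it is at least $c_1'/2$ with probability $1-o(1)$. Both events are independent of $c_j$.

If these two events hold and $1\le w_j(t)\le C_1'$, then $\mathcal W_t\le C_1'+11$. The terms of \eqref{eq:positive} that pair $j$ with a codeword of weight at most $1/d$ then sum to at least a positive constant. Different indices $j$ use different terms. So the conditional mean of $Q_3-Q_2^2$ is at least $cd^{-1/2}$.

Finally, $w_1(0)\le1$ implies $f(Y_0)\ge\frac12-d^{-10}\sum_{j\ne1}w_j(0)$, and this sum has conditional mean at most one. Thus
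\[
\E\big[f(Y_0)(Q_3-Q_2^2)\big]\gtrsim d^{-1/2}\qquad\text{for }-d^{-1/2}\le t\le0 .
\]
Since $\lambda^2\asymp d^2$, the first term of \eqref{eq:main} integrates to at least $cd$. By \eqref{eq:weak}, this proves the theorem.\qed

\end{document}
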